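# An elementary proof of the Bahadur–Kiefer law for the Nadaraya empiric-quantile process, with an endpoint correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Bahadur–Kiefer law for the Nadaraya empiric-quantile process $\hat R_n$. We assume a density that is Lipschitz and positive on a compact interval and zero elsewhere, a centered kernel of compact support, and bandwidths $\lambda_n=o((n^{-1}\log\log n)^{1/2})$. The tools are Bernstein's inequality, Stirling's formula, and the laws of the iterated logarithm of Khinchin and Chung–Smirnov. The proof shows that the law, as stated by Ralescu (1996), omits an endpoint term and fails for some of the bandwidths he admits. We compute this term. His constant is correct for all these bandwidths once two shrinking end intervals are removed, and we determine exactly when it is correct on all of $(0,1)$.

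*Key words and phrases:* kernel distribution function estimator, quantile process, Bahadur–Kiefer law, boundary bias.

## 1. Introduction

Let $X_1,X_2,\dots$ be i.i.d. with distribution function (d.f.) $F$ and density $f$, and let $F_n$ be the empirical d.f. Nadaraya [12] proposed the smooth estimators

$$\hat F_n(x)=n^{-1}\sum_{i=1}^nG\Big(\frac{x-X_i}{\lambda_n}\Big),\qquad \hat F_n^{-1}(t)=\inf\{x:\hat F_n(x)\ge t\},\tag{1.1}$$

where $G$ is a d.f. with density $k$ (the kernel) and $0<\lambda_n\to0$.

Without smoothing, the empirical and quantile processes nearly cancel (Bahadur [2]), and Kiefer [10] found the exact size of their sum. Write $\|\cdot\|$ for the supremum norm on $(0,1)$, and put

$$\theta_n=(2\log\log n)^{1/2},\qquad \gamma_n=(n^{-1/2}\theta_n\log n)^{-1/2}.$$

For a uniform sample and $D_n(t)=\sqrt n\,(F_n(t)-t)+\sqrt n\,(F_n^{-1}(t)-t)$, Kiefer's law is

$$\limsup_{n\to\infty}\gamma_n\|D_n\|=2^{-1/2}\quad\text{a.s.}\tag{1.2}$$

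The smooth counterpart of $D_n$ is

$$\hat R_n(t)=\sqrt n\,\big[\hat F_n(F^{-1}(t))-t\big]+\sqrt n\,f(F^{-1}(t))\big[\hat F_n^{-1}(t)-F^{-1}(t)\big],\quad 0<t<1.\tag{1.3}$$

Ralescu bounded its order in [13]. In [14, Theorem 3.1] he asserted, under assumptions recalled in Section 3, that

$$\limsup_{n\to\infty}\gamma_n\|\hat R_n\|=2^{-1/2}\quad\text{a.s.}\tag{1.4}$$

Some restriction on the smoothing is to be expected, since Csörgő and Horváth [4] showed that smoothing can alter the Bahadur–Kiefer asymptotics completely.

Earlier work offers two routes to a law of this kind.

(i) *Strong approximation.* The argument in [14] follows Shorack's proof [15] of (1.2). It needs the Komlós–Major–Tusnády theorem [11], Stute's oscillation theorem [17], and both the functional law of the iterated logarithm (LIL) and the exact modulus of continuity of the Kiefer process.

(ii) *Comparison with the unsmoothed process.* This moves the difficulty into (1.2). Einmahl [6] gave an elementary proof of the lower bound in the stronger ratio law of Kiefer and Deheuvels–Mason [5]; the upper bound is supplied by [15]. The ratio law concerns every large $n$, so it involves an extremum of the empirical process whose position and size are random.

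This paper makes two contributions, both under Conditions 3.1–3.3 below, which are implied by the assumptions used in [14].

(1) We prove both bounds directly, without (1.2) or any of the theorems listed in (i) and (ii). The process $\hat R_n$ is a Taylor remainder of $\hat F_n$, so one expansion removes both the kernel and the density. What remains is an increment of the uniform empirical process over a random lag. Two union bounds give the upper estimate. For the lower estimate, one interval at the median and one nonrandom lag suffice.

(2) We show that **(1.4) is false for part of the bandwidth range allowed in [14]**, and we prove it in every case in which it is true. With an explicit constant $\kappa>0$, the upper limit in (1.4) equals

$$\max\Big\{2^{-1/2},\ \kappa\limsup_{n\to\infty}\gamma_n\sqrt n\,\lambda_n\Big\}.$$

The second term comes only from shrinking neighborhoods of $t=0$ and $t=1$.

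Several ideas are borrowed. The reduction to increments is classical. Freezing the lag on a short interval and then finding one large increment among many is the scheme of [15], [5] and [6]. The median as an anchor, together with Poissonization, is also used by Ahidar-Coutrix [1], in a conditional second-moment argument for directional quantiles. Theorem 2.1 below is a case of Stute's theorem with a localized lower bound, and we prove it in full. We do not recover the ratio law.

Section 2 treats increments, Section 3 contains the main result, and Section 4 gives two applications.

## 2. Increments of the uniform empirical process

Let $U_1,U_2,\dots$ be i.i.d. uniform on $(0,1)$. Put $S_n(t)=\#\{i\le n:U_i\le t\}-nt$ on $[0,1]$ and $S_n(t)=0$ elsewhere. Define

$$\omega_n(\delta)=\sup_{|t-s|\le\delta}|S_n(t)-S_n(s)|,\qquad h_n=\frac{\theta_n}{2\sqrt n},\qquad r_n=(nh_n\log n)^{1/2}.$$

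Then $h_n=n^{-1/2+o(1)}$ and $r_n=n^{1/4+o(1)}$. In particular,

$$\log n+nh_n^2=o(r_n),\qquad r_n=o(nh_n).$$

We quote two classical facts. The first is Bernstein's inequality in maximal form [8, Theorem 1.6], applied to centered indicators. For $s,t\in[0,1]$ with $|t-s|\le\delta$ and for $z>0$,

$$\mathbf P\Big\{\max_{m\le n}|S_m(t)-S_m(s)|\ge z\Big\}\le2\exp\Big(-\frac{z^2}{2(n\delta+z)}\Big).\tag{2.1}$$

The second consists of the Chung–Smirnov LIL [3], [16] and Khinchin's LIL for a fair coin [9]:

$$\limsup_{n\to\infty}\frac{\|S_n\|}{nh_n}=1,\qquad\limsup_{n\to\infty}\frac{S_n(1/2)}{nh_n}=1\quad\text{a.s.}\tag{2.2}$$

**Theorem 2.1.** *Let $W_n=[\frac12,\frac12+\frac1{\log n}]$. Almost surely,*

(a) $\displaystyle\limsup_{n\to\infty}\ \omega_n(h_n)/r_n\le1$;

(b) $\displaystyle\liminf_{n\to\infty}\ \sup_{t\in W_n}\,[S_n(t)-S_n(t-h_n)]/r_n\ge1$.

We first prove a rough bound, which controls the random error terms throughout the paper.

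**Lemma 2.1.** *Almost surely, for all large $n$ and all $\delta\ge0$,*

$$\omega_n(\delta)\le9\big((n\delta\log n)^{1/2}+\log n\big).\tag{2.3}$$

*Hence, for all sequences $\delta_n$, random or not,*

$$\delta_n=O(h_n)\Rightarrow\omega_n(\delta_n)=O(r_n),\qquad\delta_n=o(h_n)\Rightarrow\omega_n(\delta_n)=o(r_n).\tag{2.4}$$

*Proof.* For $s,t\in\{0,\frac1n,\dots,1\}$, apply (2.1) with $\delta=|t-s|$ and $z=8((n\delta\log n)^{1/2}+\log n)$. Since $z^2\ge8(n\delta+z)\log n$, the probability is at most $2n^{-4}$. There are $(n+1)^2$ pairs, so by the Borel–Cantelli lemma, a.s. for all large $n$, no pair reaches its level $z$.

For arbitrary $s,t\in[0,1]$, round $t$ up and $s$ down to this grid. Because $S_n(t)+nt$ is nondecreasing on $[0,1]$, this lowers $S_n(t)-S_n(s)$ by at most $2$. It increases $|t-s|$ by at most $2/n$. Therefore

$$\omega_n(\delta)\le8\big(((n\delta+2)\log n)^{1/2}+\log n\big)+2,$$

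which gives (2.3) for large $n$. ∎

*Proof of Theorem 2.1.* (a) Fix $\rho>1$ and let $N=\lfloor\rho^j\rfloor$. Consider the multiples of $\eta=h_N/\log N$ in $[0,1]$. They form $N^{1/2+o(1)}$ pairs $(s,t)$ with $|t-s|\le\rho h_N$. By (2.1), each such pair satisfies

$$\mathbf P\Big\{\max_{n\le N}|S_n(t)-S_n(s)|\ge\rho r_N\Big\}\le N^{-\rho/2+o(1)}.$$

The sum over pairs is at most $N^{(1-\rho)/2+o(1)}$, which is summable in $j$. So a.s. none of these events occurs for large $j$.

Let $\rho^{j-1}<n\le\rho^j$ with $j$ large. Then $h_n+\eta\le\rho h_N$ and $r_N\le\rho r_n$. Rounding two points at distance at most $h_n$ down to the grid, and using (2.4), we get

$$\omega_n(h_n)\le\rho r_N+2\omega_n(\eta)\le(\rho^2+o(1))\,r_n.$$

Now let $\rho\downarrow1$ along a sequence.

(b) Fix $0<\rho<1$ and put $\mu=nh_n$. The interval $W_n$ contains $m=\lfloor1/(h_n\log n)\rfloor=n^{1/2+o(1)}$ disjoint cells $(t-h_n,t]$. Let $E_n$ be the event that each cell contains at most $\mu+\rho r_n$ of the points $U_1,\dots,U_n$.

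These points are distributed as a Poisson process of rate $n$ on $[0,1]$, conditioned to have $n$ points. The conditioning event has probability $e^{-n}n^n/n!\ge1/(e\sqrt n)$. Before conditioning, the cell counts are independent. Hence, with $\Pi$ a Poisson variable of mean $\mu$,

$$\mathbf P(E_n)\le e\sqrt n\,(1-p)^m,\qquad p=\mathbf P\{\Pi>\mu+\rho r_n\}.$$

For the integers $\mu+d$ with $\rho r_n<d\le\rho r_n+\sqrt\mu$, Stirling's formula gives, uniformly,

$$\mathbf P\{\Pi=\mu+d\}\sim(2\pi\mu)^{-1/2}\exp\Big(-\frac{d^2}{2\mu}+O\Big(\frac{d^3}{\mu^2}\Big)\Big)=\mu^{-1/2}n^{-\rho^2/2+o(1)}.$$

Adding these terms gives $p\ge n^{-\rho^2/2+o(1)}$. Thus $\mathbf P(E_n)\le e\sqrt n\exp(-n^{(1-\rho^2)/2+o(1)})$, which is summable. So a.s., for all large $n$, some cell has $S_n(t)-S_n(t-h_n)>\rho r_n$. Let $\rho\uparrow1$ along a sequence. ∎

## 3. The main result

We use the following assumptions.

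**Condition 3.1.** *The density $f$ vanishes outside an interval $[a,b]$. On $[a,b]$ it is Lipschitz and $f\ge A>0$.*

**Condition 3.2.** $\lambda_n=o(h_n)$.

**Condition 3.3.** *The kernel $k$ has compact support and $\int vk(v)\,dv=0$.*

These conditions cover the setting of [14].

- There $f$ has a bounded derivative and $\inf_tf(F^{-1}(t))>0$. The support is taken to be an interval, since $F^{-1}$ is differentiated throughout $(0,1)$. The lower bound on $f$ makes this interval bounded and forces $f$ to jump at its ends, so the derivative can refer only to the support. This gives Condition 3.1.
- There $\lambda_n=O(a_n)$, with $a_n\to0$ and $a_n\log(1/a_n)=o(h_n\log n)$. Eventually $a_n\le n^{-1/3}$, so $\log(1/a_n)\ge\frac13\log n$ and $a_n=o(h_n)$. This gives Condition 3.2.
- Condition 3.3 is Condition 2.2 of [14], on which the argument given there for (1.4) relies.

Let $V$ have density $k$, and let $[-c_0,c_1]$ be the smallest closed interval containing the support of $k$. Put

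$$\nu=\mathbf EV^+=\mathbf EV^-,\qquad\kappa=\max\{f(a)(c_0-\nu),\ f(b)(c_1-\nu)\}>0,$$

$$\Lambda=\limsup_{n\to\infty}\gamma_n\sqrt n\,\lambda_n\in[0,\infty].$$

**Theorem 3.1.** *Under Conditions 3.1–3.3, almost surely,*

$$\limsup_{n\to\infty}\ \gamma_n\sup_{h_n\le t\le1-h_n}|\hat R_n(t)|=2^{-1/2},\tag{3.1}$$

$$\limsup_{n\to\infty}\gamma_n\|\hat R_n\|=\max\{2^{-1/2},\kappa\Lambda\}.\tag{3.2}$$

*Thus (1.4) holds if and only if $\kappa\Lambda\le2^{-1/2}$. In particular, it holds when $\lambda_n=o\big(n^{-3/4}(\log n)^{1/2}(\log\log n)^{1/4}\big)$.*

*Proof.* Take $U_i=F(X_i)$, so that $n(F_n-F)=S_n\circ F$. Fix a sample point at which the almost sure statements of Section 2 hold. All $O$ and $o$ terms below are uniform in $t$ and $z$, and $\mathbf E$ acts on $V$ alone. Write $\lambda=\lambda_n$, $c=\max(c_0,c_1)$ and $T_n=\sqrt n\,\hat R_n$. Then

$$\gamma_n\hat R_n=2^{-1/2}\,T_n/r_n.$$

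For $0<t<1$, let $x=\hat F_n^{-1}(t)$ and $y=F^{-1}(t)$. By continuity, $\hat F_n(x)=t=F(y)$. So (1.3) is a Taylor remainder:

$$T_n(t)=n\big[\hat F_n(y)-\hat F_n(x)-f(y)(y-x)\big].\tag{3.3}$$

Next, $\hat F_n(z)=\mathbf EF_n(z-\lambda V)$ and $F(z-\lambda V)=F(z)+O(\lambda)$. With $H_n(z)=\mathbf EF(z-\lambda V)$, Condition 3.2 and (2.4) give

$$n\hat F_n(z)=nH_n(z)+S_n(F(z))+o(r_n),\qquad H_n(z)=F(z)+O(\lambda).\tag{3.4}$$

Since $\lambda+r_n/n=o(h_n)$, we can choose $\varepsilon_n=o(h_n)$ with $\lambda+r_n/n=o(\varepsilon_n)$. Put $J_n=[\varepsilon_n,1-\varepsilon_n]$.

**Lemma 3.1.** *Uniformly for $t\in J_n$,*

$$T_n(t)=S_n(t)-S_n\big(t-S_n(t)/n\big)+o(r_n).\tag{3.5}$$

*Proof.* Taking $z=x$ in (3.4) gives $t-F(x)=S_n(F(x))/n+o(\varepsilon_n)$. This is $O(h_n)$ by (2.2), so $S_n(F(x))=S_n(t)+O(r_n)$ by (2.4). Hence

$$F(x)=t-S_n(t)/n+o(\varepsilon_n),\qquad0<t<1.\tag{3.6}$$

At $t=\varepsilon_n$ we have $|S_n(t)|\le\omega_n(\varepsilon_n)=o(n\varepsilon_n)$, so $F(x)\sim\varepsilon_n$. Likewise $1-F(x)\sim\varepsilon_n$ at $t=1-\varepsilon_n$. Both $x$ and $y$ increase with $t$, the density is bounded, and $\lambda=o(\varepsilon_n)$. Therefore, for large $n$, both lie in $[a+c\lambda,\,b-c\lambda]$ for every $t\in J_n$.

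For such $t$ we have $|x-y|\le|F(x)-t|/A=O(h_n)$. For $z$ between $x$ and $y$, the Lipschitz condition gives $H_n'(z)=\mathbf Ef(z-\lambda V)=f(y)+O(h_n)$. Thus

$$n\big[H_n(y)-H_n(x)-f(y)(y-x)\big]=O(nh_n^2)=o(r_n).$$

Substituting (3.4) into (3.3) now gives $T_n(t)=S_n(t)-S_n(F(x))+o(r_n)$. Finally apply (3.6) and (2.4). ∎

(i) *The upper bound.* By (2.2), the lag $|S_n(t)|/n$ in (3.5) is at most $h_n+o(h_n)$. By (2.4) and Theorem 2.1(a),

$$\sup_{J_n}|T_n|\le\omega_n(h_n)+o(r_n)\le(1+o(1))\,r_n.$$

(ii) *The lower bound.* By (2.2), there is a subsequence along which $S_n(1/2)\sim nh_n$. By (2.3), for $t\in W_n$,

$$|S_n(t)-S_n(1/2)|\le9(\sqrt n+\log n)=o(nh_n).$$

Along the subsequence, the lag in (3.5) is therefore $h_n+o(h_n)$ throughout $W_n$. By (2.4),

$$T_n(t)=S_n(t)-S_n(t-h_n)+o(r_n),\qquad t\in W_n.$$

Theorem 2.1(b) applies to every subsequence, so $\limsup_n\sup_{W_n}|T_n|/r_n\ge1$.

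For large $n$ we have $W_n\subset[h_n,1-h_n]\subset J_n$. This proves (3.1), and also (3.1) with the supremum taken over $J_n$.

(iii) *The endpoints.* It remains to evaluate $T_n$ outside $J_n$. Let $0<t\le\varepsilon_n$, and write $x=a+\lambda u$ and $y=a+\lambda s$. Then $u>-c_0$, because $\hat F_n(x)>0$. Both $\lambda u$ and $\lambda s$ are $O(\varepsilon_n)$, by the proof of Lemma 3.1.

For $z=a+O(\varepsilon_n)$ we have $F(z)=f(a)(z-a)^++O(\varepsilon_n^2)$ and $S_n(F(z))=o(r_n)$. Define $g(w)=\mathbf E(V-w)^+$, so that $\mathbf E(w-V)^+=w+g(w)$. Then (3.4) becomes

$$n\hat F_n(a+\lambda w)=n\lambda f(a)\,\big(w+g(w)\big)+o(r_n)\qquad\text{for }\lambda w=O(\varepsilon_n).\tag{3.7}$$

Since $\hat F_n(x)=F(y)$, it follows that $n\lambda s=n\lambda(u+g(u))+o(r_n)$. Substitute (3.7) into (3.3) and use the Lipschitz continuity of $f$ and $g$:

$$T_n(t)=-n\lambda f(a)\,[g(u)-g(s)]+o(r_n)=-n\lambda f(a)\,\varphi(u)+o(r_n),$$

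where

$$\varphi(u)=g(u)-g(u+g(u))=\int_0^{g(u)}\mathbf P\{V>u+v\}\,dv.$$

The function $\varphi$ is Lipschitz, nonnegative and nonincreasing. Since $g(-c_0)=c_0$, we have $\varphi(-c_0)=c_0-\nu$.

As $t\downarrow0$, the point $x$ decreases to $\min_{i\le n}X_i-c_0\lambda$. Moreover $\min_{i\le n}X_i-a=O(n^{-1}\log n)$ a.s., because $\mathbf P\{\min_{i\le n}U_i>2n^{-1}\log n\}\le n^{-2}$. So the infimum of $u$ is $-c_0+o(r_n/(n\lambda))$, and

$$\sup_{0<t\le\varepsilon_n}|T_n(t)|=n\lambda f(a)(c_0-\nu)+o(r_n).$$

The same computation at $b$, with $-V$ in place of $V$, gives $n\lambda f(b)(c_1-\nu)+o(r_n)$ for the supremum over $[1-\varepsilon_n,1)$. Consequently,

$$\gamma_n\sup_{t\in(0,1)\setminus J_n}|\hat R_n(t)|=\kappa\,\gamma_n\sqrt n\,\lambda_n+o(1).\tag{3.8}$$

Together with the result on $J_n$, this proves (3.2). ∎

**Remark 1.** The failure of (1.4) can be checked directly. Let $F$ be uniform on $[0,1]$, let $k$ be uniform on $[-1,1]$, and let $\lambda_n=n^{-2/3}$. All the assumptions of [14] hold with $a_n=\lambda_n$. Letting $t\downarrow0$ in (1.3) gives

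$$\hat R_n(0+)=\sqrt n\,\Big[\hat F_n(0)+\min_{i\le n}X_i-\lambda_n\Big].$$

Almost surely, $\hat F_n(0)\le\frac12F_n(\lambda_n)\sim\frac12\lambda_n$ and $\min_{i\le n}X_i=o(\lambda_n)$. Hence $\gamma_n\|\hat R_n\|\ge n^{1/12+o(1)}\to\infty$.

The error in [14] lies in its uniform bias bound (2.7), of order $\lambda_n^2$. At an endpoint the bias is larger: $H_n(a)-F(a)\sim f(a)\nu\lambda_n$. Among the bandwidths $n^{-\alpha}\log n$, $\frac12<\alpha<1$, suggested in [14], the law (1.4) holds exactly when $\alpha>\frac34$, whereas (3.1) holds for all of them.

**Remark 2.** The centering of $k$ is used only in part (iii), so (3.1) holds without it. Compact support cannot be dropped in (3.2). Without it, $\hat F_n^{-1}$ is unbounded and $\|\hat R_n\|=\infty$.

## 4. Two applications

(i) **Kiefer's law.** Take $F$ uniform, any kernel satisfying Condition 3.3, and $\lambda_n=n^{-2}$. Then

$$F_n(z-c\lambda_n)\le\hat F_n(z)\le F_n(z+c\lambda_n).$$

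This gives $\|\hat F_n^{-1}-F_n^{-1}\|\le c\lambda_n$ and, by (2.3), $\|\hat F_n-F_n\|=O(n^{-1}\log n)$ a.s. Hence $\gamma_n\|\hat R_n-D_n\|\to0$ a.s. Since $\Lambda=0$, (1.2) follows from (3.2). The argument above therefore includes a complete proof of Kiefer's law.

(ii) **The LIL for perturbed kernel quantiles.** Assume Conditions 3.1–3.3, and let

$$\hat Q_n(t)=\sqrt n\,f(F^{-1}(t))\big[\hat F_n^{-1}(t)-F^{-1}(t)\big].$$

By part (i) of the proof of Theorem 3.1 and (3.8),

$$\|\hat R_n\|=O(n^{-1/2}r_n+\sqrt n\,\lambda_n)=o(\theta_n)\quad\text{a.s.}$$

With (3.4), this yields $\|\hat Q_n+n^{-1/2}S_n\|=o(\theta_n)$ a.s. By (2.2),

$$\limsup_{n\to\infty}\theta_n^{-1}\|\hat Q_n\|=\tfrac12\quad\text{a.s.}$$

Finkelstein's theorem [7] states that $n^{-1/2}S_n/\theta_n$ is a.s. relatively compact in the supremum norm. Its limit set consists of the absolutely continuous $\psi$ with $\psi(0)=\psi(1)=0$ and $\int_0^1(\psi')^2\le1$. This set is symmetric, so the same conclusion holds for $\hat Q_n/\theta_n$. These consequences thus remain valid even for bandwidths at which (1.4) fails.

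## References

1. Ahidar-Coutrix A. Bahadur–Kiefer theory for the sliced quantile process. — arXiv:2612.23403, 2026.
2. Bahadur R. R. A note on quantiles in large samples. — *Ann. Math. Statist.*, 1966, v. 37, p. 577–580.
3. Chung K. L. An estimate concerning the Kolmogoroff limit distribution. — *Trans. Amer. Math. Soc.*, 1949, v. 67, p. 36–50.
4. Csörgő M., Horváth L. On the distance between smoothed empirical and quantile processes. — *Ann. Statist.*, 1995, v. 23, p. 113–131.
5. Deheuvels P., Mason D. M. Bahadur–Kiefer-type processes. — *Ann. Probab.*, 1990, v. 18, p. 669–697.
6. Einmahl J. H. J. A short and elementary proof of the main Bahadur–Kiefer theorem. — *Ann. Probab.*, 1996, v. 24, p. 526–531.
7. Finkelstein H. The law of the iterated logarithm for empirical distributions. — *Ann. Math. Statist.*, 1971, v. 42, p. 607–615.
8. Freedman D. A. On tail probabilities for martingales. — *Ann. Probab.*, 1975, v. 3, p. 100–118.
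9. Khintchine A. Über einen Satz der Wahrscheinlichkeitsrechnung. — *Fund. Math.*, 1924, v. 6, p. 9–20.
10. Kiefer J. Deviations between the sample quantile process and the sample d.f. — In: *Nonparametric Techniques in Statistical Inference*, ed. by M. L. Puri. London: Cambridge Univ. Press, 1970, p. 299–319.
11. Komlós J., Major P., Tusnády G. An approximation of partial sums of independent r.v.'s and the sample d.f. I. — *Z. Wahrsch. verw. Geb.*, 1975, v. 32, p. 111–131.
12. Nadaraya E. A. Some new estimates for distribution functions. — *Theory Probab. Appl.*, 1964, v. 9, p. 497–500.
13. Ralescu S. S. Asymptotic deviations between perturbed empirical and quantile processes. — *J. Statist. Plann. Inference*, 1992, v. 32, p. 243–258.
14. Ralescu S. S. A Bahadur–Kiefer law for the Nadaraya empiric-quantile processes. — *Teor. Veroyatnost. i Primenen.*, 1996, v. 41, no. 2, p. 380–392.
15. Shorack G. R. Kiefer's theorem via the Hungarian construction. — *Z. Wahrsch. verw. Geb.*, 1982, v. 61, p. 369–373.
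16. Smirnov N. V. Approximate laws of distribution of random variables from empirical data. — *Uspekhi Mat. Nauk*, 1944, no. 10, p. 179–206.
17. Stute W. The oscillation behavior of empirical processes. — *Ann. Probab.*, 1982, v. 10, p. 86–107.
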